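\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\od}{\omega^{\downarrow}}
\newcommand{\os}{\omega^{\cup}}
\newcommand{\ot}{\widetilde{\omega}}

\allowdisplaybreaks

\begin{document}

\title[Rearranging the intensity of bankruptcy]{Rearranging the intensity of bankruptcy in a spectrally negative L\'evy model}
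\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Spectrally negative L\'evy processes, Omega models, scale functions, rearrangement inequalities, polarisation, optimal dividends.}

\begin{abstract}
In an Omega model, a firm with a negative surplus goes bankrupt at a level-dependent rate. We ask which allocation of given rates to the levels is the most lenient when the surplus is a spectrally negative L\'evy process. First, we prove a polarisation inequality that holds for every such process. It implies that the Omega scale function of an interval and the associated principal eigenvalue are smallest when a bounded killing rate is rearranged to be symmetric and increasing away from the midpoint. Second, we consider bankruptcy rates that are constant far below zero and nowhere exceed that constant. If the process drifts to $+\infty$, their non-increasing rearrangement minimises the probability of bankruptcy, whatever the L\'evy measure. Finally, assuming continuously differentiable scale functions, we characterise the processes for which this rearrangement always maximises the value of every positive dividend barrier. A log-convex tail of the L\'evy measure is sufficient, and in that case the value function of de Finetti's problem is maximised as well.
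\end{abstract}

\maketitle

\section{Introduction}

Omega models go back to Albrecher, Gerber \& Shiu \cite{AGS} and Gerber, Shiu \& Yang \cite{GSY}. They let a firm stay in business with a negative surplus $x$, at the price of a rate of bankruptcy $\omega(x)$. For a spectrally negative L\'evy process (SNLP), the corresponding exit problems were solved by Li \& Palmowski \cite{LP} in terms of \textit{Omega scale functions}. Mata \& Renaud \cite{MR} used these functions to show that a barrier strategy maximises dividends when $\omega$ is non-increasing and the tail of the L\'evy measure is log-convex. This extended earlier results for classical ruin \cite{APP,Loeffen,LR} and for exponential Parisian ruin \cite{Renaud}. Variants with an additional ruin level or with voluntary liquidation have since been studied in \cite{BER,XLXP}.

In \cite{MR}, the monotonicity of $\omega$ is a modelling choice: a larger deficit should be more dangerous. It is natural to ask whether this choice is also extremal. Suppose that the same rates are kept, each on a set of levels of the same length, but are put in another order. \textit{Is the non-increasing order the best one for the firm?} A comparison of paths does not settle this. After a large claim, the surplus must climb through all the intermediate levels, and its chances depend on how the dangerous levels are spaced as well as on how deep they lie.

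For Brownian motion, questions of this type belong to the classical theory of rearrangements. They are treated with the inequality of Brascamp, Lieb \& Luttinger \cite{BLL}, or by \textit{polarisation}, as in Baernstein \& Taylor \cite{BT}, Brock \& Solynin \cite{BrS} and Burchard \& Schmuckenschl\"ager \cite{BuS}; see also Nadin \cite{Nadin} for a periodic problem with a drift. For general L\'evy processes, the closest results known to us are those of Ba\~nuelos \& M\'endez-Hern\'andez \cite{BM} and Drewitz, Sousi \& Sun \cite{DSS}. In those papers the process is symmetrised together with the killing rate. An SNLP with jumps is thereby replaced by a process with jumps in both directions, so those results do not compare two bankruptcy rules for the same firm. In what follows, the process is left unchanged.

\subsection{Stochastic model}

Let $X$ be an SNLP with respect to a filtration satisfying the usual conditions; by convention, its paths are not non-increasing. Its Laplace exponent is
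\[
\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_0^\infty\left(\me^{-\theta z}-1+\theta z\ind_{(0,1]}(z)\right)\nu(\diff z),
\]
and $\Phi(p)$ is the largest root of $\psi(\theta)=p$. The scale function $W_p$ vanishes on $(-\infty,0)$, is continuous and non-decreasing on $[0,\infty)$, and has Laplace transform $1/(\psi-p)$. We set $W=W_0$. We write $\p_x$ and $\e_x$ when $X_0=x$, and
\[
\tau_r^+=\inf\{t\geq0\colon X_t>r\},\qquad \tau_l^-=\inf\{t\geq0\colon X_t<l\},\qquad A^\omega_t=\int_0^t\omega(X_s)\diff s .
\]

We need two standard facts, for which we refer to \cite{KKR,Kyprianou}. The function $\me^{-\Phi(p)z}W_p(z)$ is non-decreasing. If $p>0$, or if $p=0$ and $\psi'(0+)>0$, then the $p$-resolvent of $X$ has density $R_p(x-y)$, where
\begin{equation}\label{eq:resolvent}
R_p(z)=\Phi'(p)\me^{\Phi(p)z}-W_p(z)\in[0,\Phi'(p)],\qquad z\in\reals .
\end{equation}

\subsection{Optimisation problem}\label{sect:problem}

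We compare the following bankruptcy rules.

\begin{definition}\label{def:profile}
A Borel function $\omega\colon\reals\to[0,\infty)$ is a bankruptcy profile if there are $a<0$ and $\phi>0$ such that $\omega=\phi$ on $(-\infty,a)$, $\omega\leq\phi$ on $[a,0)$ and $\omega=0$ on $[0,\infty)$. We denote by $\od$ the profile obtained by replacing $\omega$ on $[a,0)$ with its non-increasing rearrangement.
\end{definition}

This class contains the bankruptcy rate functions of \cite{MR} and all their rearrangements on $[a,0)$. Without dividends, bankruptcy occurs at $\sigma_\omega=\inf\{t\colon A^\omega_t>\mathbf e_1\}$, where $\mathbf e_1$ is an independent standard exponential variable.

A dividend strategy $\pi$ is an adapted, non-decreasing and right-continuous process $L$, with $L_{0-}=0$, such that $\diff L$ does not charge $\{t\colon U_t<0\}$, where $U=X-L$. As in \cite[Lemma~3.1]{MR}, the expected discounted dividends paid until bankruptcy, at a discount rate $q>0$, are
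\[
v^\omega_\pi(x)=\e_x\left[\int_{[0,\infty)}\me^{-qt-\int_0^t\omega(U_s)\diff s}\,\diff L_t\right].
\]
We set $v^\omega_\ast=\sup_\pi v^\omega_\pi$, and we write $v^\omega_b$ for the barrier strategy $L_t=(\sup_{s\leq t}X_s-b)_+$. The problem is to optimise $\p_x(\sigma_\omega=\infty)$, $v_b^\omega(x)$ and $v_\ast^\omega(x)$ over all rearrangements of a given profile.

\subsection{Contributions and organisation of the paper}

Our basic result is a polarisation inequality for $A^\omega$ at a first-passage time, valid for every SNLP (Theorem~\ref{thm:polarisation}). Reaching a rearrangement through polarisations is a classical device. What is new is that the inequality holds without any symmetry of the transition kernel. We use instead the symmetry of Omega scale functions under reflection and the absence of positive jumps. A first consequence is an inequality of Faber--Krahn type for bounded killing rates on an interval (Theorem~\ref{thm:symmetric}).

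For bankruptcy profiles, the answer to our question depends on the criterion. For the probability of bankruptcy, it is positive for every SNLP drifting to $+\infty$ (Theorem~\ref{thm:survival}). For barrier strategies, and with continuously differentiable scale functions, it is positive exactly when an explicit monotonicity condition holds (Theorem~\ref{thm:dividends}). This condition can fail, but it follows from the log-convexity assumption of \cite{MR}, under which we also obtain $v_\ast^\omega\leq v_\ast^{\od}$.

Section~\ref{sect:scale} contains the inequalities for scale functions. The optimisation problem is solved in Section~\ref{sect:optimisation}, and the proof of Theorem~\ref{thm:dividends} is given in Section~\ref{sect:proof}. Section~\ref{sect:parisian} derives sharp closed-form bounds in terms of Parisian ruin. A verification argument is left to the appendix.

\section{Scale functions}\label{sect:scale}

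In this section, $X$ is an arbitrary SNLP and $\omega$ is a bounded non-negative Borel function on an interval $[l,r]$.

\subsection{Omega scale functions}

For $l\leq y\leq x\leq r$, the scale function of \cite{LP} is the solution of a Volterra equation and is given by the series
\begin{equation}\label{eq:series}
\cW^\omega(x,y)=W(x-y)+\sum_{n\geq1}\int_{y<z_1<\dots<z_n<x}W(x-z_n)\prod_{i=1}^n\omega(z_i)W(z_i-z_{i-1})\,\diff z_1\cdots\diff z_n ,
\end{equation}
where $z_0=y$. We set $\cW^\omega(x,y)=0$ for $x<y$. The $n$th term is bounded by $W(r-l)^{n+1}\|\omega\|_{L^1}^n/n!$. Hence $\cW^\omega(x,y)$ is continuous in $\omega\in L^1$, and $\alpha\mapsto\cW^{\alpha+\omega}(x,y)$ extends to an entire function. Reading the product in~\eqref{eq:series} backwards gives
\begin{equation}\label{eq:reflection}
\cW^{\omega}(x,y)=\cW^{\check\omega}(-y,-x),\qquad\text{where }\check\omega(z)=\omega(-z).
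\end{equation}

It is proved in \cite[Section~2]{LP} that, for $x\in[l,r]$,
\begin{equation}\label{eq:exit}
\e_x\left[\me^{-A^\omega_{\tau_r^+}};\tau_r^+<\tau_l^-\right]=\frac{\cW^\omega(x,l)}{\cW^\omega(r,l)}
\end{equation}
and, as measures on $[l,r]$,
\begin{equation}\label{eq:green}
\int_0^\infty\e_x\left[\me^{-A^\omega_t};X_t\in\diff z,\ t<\tau_r^+\wedge\tau_l^-\right]\diff t=\left(\frac{\cW^\omega(x,l)\cW^\omega(r,z)}{\cW^\omega(r,l)}-\cW^\omega(x,z)\right)\diff z .
\end{equation}

\subsection{Polarisation}

\begin{definition}
Let $l<m\leq(l+r)/2$. The polarisation of $\omega$ at $m$ is the function $\ot$ given by
\[
\ot(m-z)=\max\{\omega(m-z),\omega(m+z)\},\qquad \ot(m+z)=\min\{\omega(m-z),\omega(m+z)\}
\]
for $0\leq z\leq m-l$, and by $\ot=\omega$ on $(2m-l,r]$. For a function on $\reals$, we use these formulas for all $z\geq0$.
\end{definition}

Let $\mathcal T$ be the set of bounded continuous functions $F\colon[0,\infty)^2\to[0,\infty)$ that are convex and non-increasing in the second variable. Here is our first main result.

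\begin{theorem}\label{thm:polarisation}
Let $l<m\leq(l+r)/2$ and let $\ot$ be the polarisation of $\omega$ at $m$. For every SNLP, every $x\in(l,r]$ and every $F\in\mathcal T$,
\[
\e_x\left[F\big(\tau_r^+,A^\omega_{\tau_r^+}\big);\tau_r^+<\tau_l^-\right]\leq\e_x\left[F\big(\tau_r^+,A^{\ot}_{\tau_r^+}\big);\tau_r^+<\tau_l^-\right].
\]
\end{theorem}

Note that the starting point may lie below $m$, where the rates have been increased.

\subsection{Proof of Theorem~\ref{thm:polarisation}}

After a translation, $m=0$ and $0<-l\leq r$.

For finite measures on $[0,\infty)^2$, write $\mu\preceq\mu'$ if $\int F\diff\mu\leq\int F\diff\mu'$ for all $F\in\mathcal T$. Consider a quantity depending on $\omega$ and on two parameters $\alpha,\beta\geq0$. We call it \textit{improving} if its values for $\omega$ and for $\ot$ are the Laplace transforms, in $(\alpha,\beta)$, of two finite measures $\mu\preceq\widetilde\mu$.

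Sums and positive mixtures of improving quantities are improving, as long as they are finite at $\alpha=\beta=0$. Since $\mathcal T$ is stable under translations, $\preceq$ is preserved by convolution, so products of improving quantities are improving. The same is then true of convergent power series with non-negative coefficients.

Throughout the proof, $\cW=\cW^{\alpha+\beta\omega}$ and $D^\omega_t=\exp(-\alpha t-\beta A^\omega_t)$. We must show that
\[
E(x)=\e_x\left[D^\omega_{\tau_r^+};\tau_r^+<\tau_l^-\right]
\]
is improving. In Steps 1--4, we assume that $X$ is a drift $c>0$ minus a compound Poisson process, and that $\nu(\diff z)=f(z)\diff z$ has total mass $\lambda$. In this case $W(0)=1/c$.

\medskip
\noindent\textit{Step 1: two ascents.} For $0\leq y\leq z$, set
\[
P(y,z)=\e_{-z}\left[D^{\omega}_{\tau_{-y}^+};\tau_{-y}^+<\tau_l^-\right],\qquad
Q(y,z)=\e_{-z}\left[D^{\check\omega}_{\tau_{-y}^+};\tau_{-y}^+<\tau_{-r}^-\right].
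\]
Thus $P$ involves the rates below $0$ and $Q$ those above $0$. We have $P(y,z)=0$ for $z>-l$ and $Q(y,z)=0$ for $z>r$. By the strong Markov property,
\begin{equation}\label{eq:multiplicative}
P(0,z)=P(0,y)P(y,z),\qquad Q(0,z)=Q(0,y)Q(y,z).
\end{equation}
By~\eqref{eq:reflection} and~\eqref{eq:exit},
\begin{equation}\label{eq:Q}
Q(y,z)=\frac{\cW(r,z)}{\cW(r,y)},\qquad 0\leq y\leq z\leq r .
\end{equation}

Since $\ot\leq\omega$ on $[0,r]$, the quantity $Q(y,z)$ is improving. We claim that
\[
\Sigma(y,z):=P(y,z)+Q(y,z)
\]
is improving too. Fix a path from $-z$ up to time $T=\tau_{-y}^+$ that stays in $[-r,0]$. If it goes below $l$, then it contributes only to $Q$, and polarisation can only increase its contribution. Otherwise, let $s_1$ and $s_2$ be the integrals of $\omega$ and $\check\omega$ along the path, and let $\tilde s_1$ and $\tilde s_2$ be the same integrals after polarisation. Then $\tilde s_2\leq\min\{s_1,s_2\}$ and $\tilde s_1+\tilde s_2=s_1+s_2$. By convexity,
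\[
F(T,s_1)+F(T,s_2)\leq F(T,\tilde s_1)+F(T,\tilde s_2),\qquad F\in\mathcal T,
\]
and the claim follows.

\medskip
\noindent\textit{Step 2: their product.} We show that
\[
\Pi(y):=P(0,y)Q(0,y)
\]
is improving. It vanishes for $y>-l$, so let $y\leq-l$. When $X$ is at its running maximum, this maximum rises at speed $c$. The jumps away from the maximum, indexed by their starting level $-u$ and their size $z$, form a Poisson process with intensity $c^{-1}\diff u\,\nu(\diff z)$. Each of them is followed by an independent attempt to climb back from $-u-z$ to $-u$. The exponential formula gives
\[
P(0,y)=\exp\left\{-\frac1c\int_0^y\left(\alpha+\beta\omega(-u)+\int_0^\infty\big(1-P(u,u+z)\big)\nu(\diff z)\right)\diff u\right\}.
\]
The same formula holds for $Q$, with $\omega(u)$ in place of $\omega(-u)$. Multiplying them, we obtain
\[
\Pi(y)=\exp\left\{-\frac1c\int_{-y}^y\big(\lambda+\alpha+\beta\omega(u)\big)\diff u\right\}\exp\left\{\frac1c\int_0^y\int_0^\infty\Sigma(u,u+z)\,\nu(\diff z)\diff u\right\}.
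\]
The first factor is the transform of a multiple of a Dirac mass, and polarisation does not change it. The second factor is improving by Step~1.

\medskip
\noindent\textit{Step 3: Green functions.} For $x\in[0,r]$ and $0\leq y<z\leq r$, set
\[
G_y(x,z)=\cW(x,y)Q(y,z)-\cW(x,z).
\]
This vanishes for $x<y$. For $x\geq y$, by~\eqref{eq:green} and~\eqref{eq:Q}, it is the Green function of the interval $[y,r]$. As $X$ has slope $c$ between its jumps, for almost every $z$ we have
\[
G_y(x,z)=\frac1c\,\e_x\Bigg[\sum_{t<\tau_r^+\wedge\tau_y^-\colon X_t=z}D^\omega_t\Bigg].
\]
Only the rates on $[0,r]$ appear here, so $G_y(x,z)$ is improving for almost every $z$. Moreover, the definition and~\eqref{eq:multiplicative} give
\begin{equation}\label{eq:last-exit}
G_0(x,z)=G_y(x,z)+G_0(x,y)Q(y,z),\qquad 0<y<z\leq r .
\end{equation}

\medskip
\noindent\textit{Step 4: crossings of zero.} For $x\in[0,r]$, let
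\[
B(x)=\e_x\left[D^\omega_{\tau_r^+};\tau_r^+<\tau_0^-\right],\qquad
J(x)=\e_x\left[D^\omega_{\tau_0^-}P(0,-X_{\tau_0^-});\tau_0^-<\tau_r^+\right].
\]
The quantity $B(x)$ is improving, and $B(0)=Q(0,r)$ by~\eqref{eq:exit} and~\eqref{eq:Q}. The strong Markov property gives $E(x)=B(x)+J(x)E(0)$, and we have $J(0)\leq\p_0(\tau_0^-<\tau_r^+)<1$. Therefore, with $K=\sum_{n\geq0}J(0)^n$,
\begin{equation}\label{eq:decomposition}
\begin{aligned}
E(x)&=B(x)+J(x)Q(0,r)K,&&0\leq x\leq r,\\
E(-y)&=P(0,y)Q(0,r)K=\Pi(y)Q(y,r)K,\qquad&&0<y\leq-l .
\end{aligned}
\end{equation}
It remains to show that $J(0)$ and $J(x)Q(0,r)$ are improving.

By the compensation formula, and because $-l\leq r$,
\[
J(x)=\int_0^r\!\!\int_0^r f(y+z)\,G_0(x,z)P(0,y)\,\diff y\,\diff z .
\]
A jump from $z$ to $-y$ has the same size as a jump from $y$ to $-z$. Grouping these two jumps, and then using~\eqref{eq:multiplicative} and~\eqref{eq:last-exit}, we get
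\begin{align*}
J(x)&=\iint_{0<y<z<r}f(y+z)\big\{G_0(x,z)P(0,y)+G_0(x,y)P(0,z)\big\}\diff y\,\diff z\\
&=\iint_{0<y<z<r}f(y+z)\,P(0,y)\big\{G_y(x,z)+G_0(x,y)\Sigma(y,z)\big\}\diff y\,\diff z .
\end{align*}
Consequently,
\[
J(x)Q(0,r)=\iint_{0<y<z<r}f(y+z)\,\Pi(y)Q(y,r)\big\{G_y(x,z)+G_0(x,y)\Sigma(y,z)\big\}\diff y\,\diff z .
\]
For $y>0$ we have $G_y(0,z)=0$ and $G_0(0,y)=Q(0,y)/c$, so that also
\[
J(0)=\frac1c\iint_{0<y<z<r}f(y+z)\,\Pi(y)\Sigma(y,z)\,\diff y\,\diff z .
\]
In the last two displays, every factor depending on $\omega$ is improving, by Steps~1--3. Hence $E$ is improving, by~\eqref{eq:decomposition}.

\medskip
\noindent\textit{Step 5: the general case.} For any SNLP, there are processes of the above type whose Laplace exponents converge to $\psi$. Indeed, one discards the compensated jumps smaller than $1/n$, replaces the Gaussian part with compensated jumps of size $1/n$ at rate $\sigma^2n^2$, and smooths the law of the jumps.

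By the continuity theorem for Laplace transforms, the $0$-scale functions of these processes converge to $W$ on $(0,\infty)$. They are monotone, hence locally uniformly bounded. By~\eqref{eq:series} and~\eqref{eq:exit}, the corresponding values of $E(x)$ converge for every $x\in(l,r]$ and all $\alpha,\beta\geq0$, both for $\omega$ and for $\ot$. The underlying finite measures thus converge weakly, and $\preceq$ is preserved by weak convergence. \qed

\subsection{Symmetric rearrangement}

Let $\os$ be the function on $[l,r]$ that has the same distribution as $\omega$ and is a non-decreasing function of the distance to $(l+r)/2$. With $\inf\emptyset=\infty$, define
\[
\lambda_1(\omega)=\inf\left\{\lambda\geq0\colon\cW^{\omega-\lambda}(r,l)=0\right\}.
\]
We call it the principal eigenvalue: it is the first $\lambda$ for which the solution $\cW^{\omega-\lambda}(\cdot,l)$, which vanishes below $l$, also vanishes at $r$. For $\omega=0$, it is the decay parameter studied by Bertoin \cite{Bertoin97}.

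\begin{theorem}\label{thm:symmetric}
For every SNLP and every bounded Borel function $\omega\geq0$ on $[l,r]$, the function
\[
\alpha\mapsto\frac1{\cW^{\alpha+\os}(r,l)}-\frac1{\cW^{\alpha+\omega}(r,l)}
\]
is completely monotone on $(0,\infty)$. Moreover,
\[
\cW^{\os}(r,l)\leq\cW^{\omega}(r,l)\qquad\text{and}\qquad\lambda_1(\os)\leq\lambda_1(\omega).
\]
\end{theorem}

\begin{proof}
Write $\Lambda^\omega(\alpha)=1/\cW^{\alpha+\omega}(r,l)$. By~\eqref{eq:series}, we have $\cW^{\alpha+\omega}(x,l)/W(x-l)\to1$ as $x\downarrow l$. Dividing~\eqref{eq:exit} by $W(x-l)$ thus shows that $\Lambda^\omega$ is a pointwise limit of completely monotone functions, hence completely monotone. In the same way, Theorem~\ref{thm:polarisation} with $F(t,s)=t^n\me^{-\alpha t-s}$, $n\geq0$, shows that $\Lambda^{\ot}-\Lambda^\omega$ is completely monotone. By~\eqref{eq:reflection}, this is also true for the mirror operation, in which $m\geq(l+r)/2$ and the smaller value is put on the left.

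Suppose that $\omega$ takes the values $\omega_i$ on $N$ cells of equal length $h$ and centres $x_i$. Let $x_\ast=(l+r)/2+h/4$. If $|x_i-x_\ast|<|x_j-x_\ast|$ and $\omega_i>\omega_j$, polarise at $(x_i+x_j)/2$, putting the smaller values on the side of $x_\ast$. This is one of the two operations above. It permutes the cells and strictly increases $\sum_i\omega_i|x_i-x_\ast|$.

After finitely many such steps, we reach a function $\omega'$ whose values are ordered according to $|x_i-x_\ast|$, and $\Lambda^{\omega'}-\Lambda^\omega$ is completely monotone. The sublevel sets of $\omega'$ are intervals centred within $h/2$ of $(l+r)/2$, so $\|\omega'-\os\|_{L^1}\leq h\|\omega\|_\infty$. Since rearrangement is a contraction in $L^1$ (see \cite[Chapter~3]{LL}), the first assertion follows for a general $\omega$ by approximation. Letting $\alpha\downarrow0$ gives the inequality for $\cW$.

By Bernstein's theorem, $\Lambda^\omega$ and $\Lambda^{\os}$ are the Laplace transforms of positive measures $\mu\leq\mu^\cup$. A finite abscissa of convergence of such a transform is a singular point \cite[Chapter~II]{Widder}. As $1/\Lambda^\omega$ is entire, the abscissa for $\mu$ is $-\lambda_1(\omega)$. Likewise, the abscissa for $\mu^\cup$ is $-\lambda_1(\os)$, and the last inequality follows.
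\end{proof}

\begin{remark}
For $\psi(\theta)=\theta^\kappa$ with $1<\kappa<2$, Theorem~\ref{thm:symmetric} is a Faber--Krahn inequality for the non-self-adjoint problem $-D^\kappa u+\omega u=\lambda u$, $u(l)=u(r)=0$, where $D^\kappa$ is the left Riemann--Liouville derivative. The case $\kappa=2$ is classical.
\end{remark}

\section{Optimisation problem}\label{sect:optimisation}

We return to the bankruptcy profiles of Definition~\ref{def:profile}. We call a profile \textit{simple} if $[a,0)$ can be divided into cells of equal length on each of which it is constant and strictly less than $\phi$. Values at the endpoints of the cells play no role and are ignored. Every profile $\omega$ is the limit in $L^1(a,0)$ of simple profiles $\omega_n$, and then $\omega_n^\downarrow\to\od$ in $L^1(a,0)$.

For the dividend problem, it matters which polarisations are used to sort a profile.

\begin{lemma}\label{lem:sorting}
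A simple profile can be turned into its non-increasing rearrangement by finitely many polarisations, each of which permutes the cells. They can be chosen so that, at each step, the current profile $\omega$ and the centre $m\in(a,0)$ satisfy
\begin{equation}\label{eq:sorting}
\omega\leq M\ \text{ on }(m,\infty)\qquad\text{and}\qquad\omega\geq M\ \text{ on }(-\infty,2m)
\end{equation}
for some $M\in(0,\phi)$.
\end{lemma}

\begin{proof}
Let $a'$ be the left endpoint of a cell $C_0$, and let $M$ be the maximum of $\omega$ on $[a',0)$. Suppose that $\omega$ is non-increasing and at least $M$ on $(-\infty,a')$, as is the case for $a'=a$.

If $\omega=M$ on $C_0$, we move on to the next cell. Otherwise $M>0$, and we choose a cell $C$ to the right of $C_0$ on which $\omega=M$. Let $m$ be the centre of the reflection exchanging $C_0$ and $C$. The right endpoint of $C$ is $2m-a'\leq0$. Thus $2m\leq a'<m$, and~\eqref{eq:sorting} holds. The polarisation at $m$ changes nothing outside $[a',2m-a']$, permutes the cells inside this interval, and puts the value $M$ on $C_0$. We can then move on to the next cell.
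\end{proof}

\subsection{Probability of bankruptcy}

\begin{theorem}\label{thm:survival}
Assume that $\psi'(0+)>0$ and let $\omega$ be a bankruptcy profile. For every $x\in\reals$ and every continuous, convex and non-increasing function $S\colon[0,\infty)\to[0,\infty)$,
\[
\e_x\left[S\big(A^\omega_\infty\big)\right]\leq\e_x\left[S\big(A^{\od}_\infty\big)\right].
\]
In particular, $\p_x(\sigma_{\od}<\infty)\leq\p_x(\sigma_\omega<\infty)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:polarisation} on $[m-n,m+n]$ with $F(t,s)=S(s)$, and let $n\to\infty$. Since $X$ drifts to $+\infty$, bounded convergence gives $\e_x[S(A^\omega_\infty)]\leq\e_x[S(A^{\ot}_\infty)]$. By Lemma~\ref{lem:sorting}, the result holds for simple profiles.

By~\eqref{eq:resolvent}, two profiles with the same $a$ and $\phi$ satisfy
\[
\e_x\left|A^{\omega_1}_\infty-A^{\omega_2}_\infty\right|\leq\|\omega_1-\omega_2\|_{L^1}/\psi'(0+).
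\]
The general case follows by approximation. For the last assertion, take $S(s)=\me^{-s}$.
\end{proof}

The conclusion about bankruptcy therefore remains true if $\mathbf e_1$ is replaced by any independent threshold with a non-increasing density.

\subsection{Barrier strategies}

From now on, $q>0$ is fixed. For the results on dividends we make the following assumption.

\begin{assumption}\label{ass:smooth}
For each $p\geq0$, the function $W_p$ is continuously differentiable on $(0,\infty)$.
\end{assumption}

It holds if $X$ has paths of unbounded variation or if $\nu$ has no atoms \cite{KKR}. In particular, it holds if the tail of $\nu$ is log-convex.

Let $w\geq q$ be a bounded Borel function equal to $\phi_q:=q+\phi$ on $(-\infty,a)$. Following \cite{LP,MR}, let $\cH^w$ be the continuous solution of
\begin{equation}\label{eq:H}
\cH^w(x)=\me^{\Phi(\phi_q)(x-a)}+\int_{-\infty}^xW_{\phi_q}(x-y)(w(y)-\phi_q)\cH^w(y)\diff y .
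\end{equation}
By \cite[Theorem~2.5]{LP},
\begin{equation}\label{eq:one-sided}
\e_x\left[\me^{-A^w_{\tau_r^+}};\tau_r^+<\infty\right]=\frac{\cH^w(x)}{\cH^w(r)},\qquad x\leq r .
\end{equation}
It follows that $\cH^w$ is positive and that $\me^{-\Phi(q)x}\cH^w(x)$ is non-decreasing. Since $\cH^w$ does not depend on $w$ on $(-\infty,a]$, it also follows that $\cH^w(x)$ is non-decreasing in $w$.

For $q\leq p<\phi_q$, we have
\begin{equation}\label{eq:base-p}
\cH^w(x)=\int_{-\infty}^xW_p(x-y)(w(y)-p)\cH^w(y)\diff y .
\end{equation}
This is a form of \cite[Lemma~2.2]{MR}. To check it, apply $h\mapsto h-(\phi_q-p)W_p\ast h$ to~\eqref{eq:H}: this operator annihilates $\me^{\Phi(\phi_q)x}$ and maps $W_{\phi_q}$ to $W_p$. The freedom to choose $p$ will be essential, as we use a new value at each step of the sorting.

Now take $w=q+\omega$ for a profile $\omega$. By~\eqref{eq:base-p}, $\cH^w$ is continuously differentiable on $(0,\infty)$, with
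\begin{equation}\label{eq:derivative}
\cH^{w\prime}(b)=-(p-q)W_p(0)\cH^w(b)+\int_{-\infty}^bW_p'(b-y)(w(y)-p)\cH^w(y)\diff y,\qquad b>0 .
\end{equation}

For the monotone rates of \cite{MR}, the next result is contained in Proposition~3.1 and Theorem~3.1 of that paper. Appendix~\ref{app:verification} adapts the argument to arbitrary profiles.

\begin{proposition}\label{prop:barrier}
Let Assumption~\ref{ass:smooth} hold, let $\omega$ be a bankruptcy profile and let $w=q+\omega$. For $b>0$,
\[
v_b^\omega(x)=\frac{\cH^w(x\wedge b)}{\cH^{w\prime}(b)}+(x-b)_+,\qquad x\in\reals .
\]
If the tail of the L\'evy measure is log-convex, then $v^\omega_\ast=\sup_{b>0}v^\omega_b$.
\end{proposition}

\subsection{Solution of the dividend problem}

For $p>q$, define
\begin{equation}\label{eq:g}
g_p(z)=\me^{-\Phi(p)z}\left(W_p'(z)-(p-q)W_p(0)W_p(z)\right),\qquad z>0 .
\end{equation}
We can now state our last main result.

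\begin{theorem}\label{thm:dividends}
Under Assumption~\ref{ass:smooth}, the following are equivalent:
\begin{enumerate}
\item $v_b^\omega(x)\leq v_b^{\od}(x)$ for every bankruptcy profile $\omega$, every $b>0$ and every $x\in\reals$;
\item $g_p$ is non-increasing on $(0,\infty)$ for every $p>q$.
\end{enumerate}
If the tail of the L\'evy measure is log-convex, then both hold, and every bankruptcy profile satisfies
\[
v_\ast^\omega(x)\leq v_\ast^{\od}(x),\qquad x\in\reals .
\]
\end{theorem}

\begin{remark}
If $X$ has paths of unbounded variation, then $W_p(0)=0$, and $g_p$ is non-increasing if and only if $W_p'-\Phi(p)W_p$ is. Up to a constant, the latter is the density under $\p_0$ of $-\inf_{t\leq\mathbf e_p}X_t$, where $\mathbf e_p$ is an independent exponential time of rate $p$ \cite[Chapter~8]{Kyprianou}. Condition~(2) then says that this density is non-increasing for all $p>q$.
\end{remark}

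\begin{remark}
Condition~(2) can fail. Take a Cram\'er--Lundberg model with premium rate $c$, claim rate $\lambda>0$ and claims uniform on $[1,2]$. On $(0,1)$, we have $W_p(z)=c^{-1}\me^{(\lambda+p)z/c}$, and so
\[
g_p(z)=\frac{\lambda+q}{c^2}\exp\left\{\frac{\lambda+p-c\Phi(p)}{c}\,z\right\}.
\]
This is strictly increasing, because $\lambda+p-c\Phi(p)=\int\me^{-\Phi(p)z}\nu(\diff z)>0$. If $c>3\lambda/2$, sorting a profile never increases the probability of bankruptcy in this model, and yet it can lower the value of a barrier strategy. We make no claim about $v_\ast^\omega$ when the tail is not log-convex.
\end{remark}

\section{Proof of Theorem~\ref{thm:dividends}}\label{sect:proof}

\subsection{Sufficiency}

Assume~(2) and fix $b>0$. Suppose that profiles $\omega_n$, with common $a$ and $\phi$, converge to $\omega$ in $L^1(a,0)$. By~\eqref{eq:H} and Gronwall's lemma, $\cH^{q+\omega_n}\to\cH^{q+\omega}$ locally uniformly. By~\eqref{eq:derivative} with $p=q$, the derivatives at $b$ converge too. Hence $v_b^{\omega_n}\to v_b^\omega$.

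In view of Lemma~\ref{lem:sorting}, it is therefore enough to prove that $v_b^\omega\leq v_b^{\ot}$ when $\omega$ is simple and the polarisation is one of those in that lemma. With $m$ and $M$ as in~\eqref{eq:sorting}, set
\[
w=q+\omega,\qquad H=\cH^w,\qquad p=q+M\in(q,\phi_q),\qquad\theta=\Phi(p),
\]
and define
\[
\Delta(\xi)=\int_{-\infty}^\xi\me^{-\theta y}(w(y)-p)H(y)\diff y,\qquad\xi\leq b .
\]
The integral converges absolutely because $\theta<\Phi(\phi_q)$. A tilde marks the same objects for $\ot$, with the same $p$. We show that polarisation increases $H(x)/\Delta(b)$ and decreases $H'(b)/\Delta(b)$.

\medskip
\noindent\textit{Step 1: the function $\Delta$.} Let $w_\xi$ be equal to $w$ on $(-\infty,\xi)$ and to $p$ on $[\xi,\infty)$, and let $H_\xi=\cH^{w_\xi}$. Then $H_\xi=H$ on $(-\infty,\xi]$. By~\eqref{eq:base-p} and~\eqref{eq:resolvent},
\begin{equation}\label{eq:asymptotics}
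H_\xi(r)=\Phi'(p)\Delta(\xi)\me^{\theta r}+O(1),\qquad r\to\infty .
\end{equation}
Since $H_\xi(r)\to\infty$, we have $\Delta(\xi)>0$, and similarly $\widetilde\Delta(\xi)>0$. If $\xi\leq m$, then $\widetilde w_\xi\geq w_\xi$. In that case $\widetilde H_\xi\geq H_\xi$, so
\begin{equation}\label{eq:left}
\Delta(\xi)\leq\widetilde\Delta(\xi),\qquad\xi\leq m .
\end{equation}

\medskip
\noindent\textit{Step 2: the numerator.} For $y\geq b$, condition~\eqref{eq:sorting} gives $w_b(2m-y)\geq p=w_b(y)$. Thus the polarisation of $w_b$ at $m$ is exactly $\widetilde w_b$.

Fix $x\leq b$, let $r$ be large and set $l=2m-r$. By~\eqref{eq:one-sided} and the strong Markov property at $\tau_l^-$, the event $\{\tau_l^-<\tau_r^+\}$ contributes at most $H(l)/H_b(r)$ to the expectation in~\eqref{eq:one-sided} for $w_b$. Hence Theorem~\ref{thm:polarisation}, with $F(t,s)=\me^{-s}$, yields
\[
\frac{H(x)-H(l)}{H_b(r)}\leq\e_x\left[\me^{-A^{w_b}_{\tau_r^+}};\tau_r^+<\tau_l^-\right]\leq\e_x\left[\me^{-A^{\widetilde w_b}_{\tau_r^+}};\tau_r^+<\tau_l^-\right]\leq\frac{\widetilde H(x)}{\widetilde H_b(r)} .
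\]
Multiply by $\me^{\theta r}$ and let $r\to\infty$. As $H(l)\to0$, we deduce from~\eqref{eq:asymptotics} that
\begin{equation}\label{eq:numerator}
\frac{H(x)}{\Delta(b)}\leq\frac{\widetilde H(x)}{\widetilde\Delta(b)},\qquad x\leq b .
\end{equation}

\medskip
\noindent\textit{Step 3: the denominator.} We first check that
\begin{equation}\label{eq:ratio}
\frac{\Delta(\xi)}{\Delta(b)}\leq\frac{\widetilde\Delta(\xi)}{\widetilde\Delta(b)},\qquad\xi\leq b .
\end{equation}
Taking $x=a$ in~\eqref{eq:numerator} gives $\widetilde\Delta(b)\leq\Delta(b)$. Together with~\eqref{eq:left}, this proves~\eqref{eq:ratio} for $\xi\leq m$. For $\xi>m$, we write
\[
\frac{\Delta(\xi)}{\Delta(b)}=1+\int_\xi^b\me^{-\theta y}(p-w(y))\frac{H(y)}{\Delta(b)}\diff y .
\]
On $(m,b)$ we have $0\leq p-w\leq p-\widetilde w$, by~\eqref{eq:sorting}. So~\eqref{eq:ratio} follows from~\eqref{eq:numerator}.

The function $g_p$ is non-increasing by assumption, and it is bounded below by~\eqref{eq:resolvent}. Thus $g_p(z)=g_p(\infty)+\eta((z,\infty))$ for a positive measure $\eta$ on $(0,\infty)$. Substituting~\eqref{eq:base-p} into~\eqref{eq:derivative}, we find
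\[
H'(b)=\me^{\theta b}\int_{-\infty}^bg_p(b-y)\,\diff\Delta(y).
\]
Since $g_p$ is integrable near $0$, Fubini's theorem applies and gives
\[
\frac{H'(b)}{\Delta(b)}=\me^{\theta b}\left(g_p(\infty)+\int_{(0,\infty)}\left(1-\frac{\Delta(b-z)}{\Delta(b)}\right)\eta(\diff z)\right).
\]
The same formula holds for $\ot$, with the same $\eta$. By~\eqref{eq:ratio},
\begin{equation}\label{eq:denominator}
0<\frac{\widetilde H'(b)}{\widetilde\Delta(b)}\leq\frac{H'(b)}{\Delta(b)} .
\end{equation}
Inequalities~\eqref{eq:numerator} and~\eqref{eq:denominator} give $H(x)/H'(b)\leq\widetilde H(x)/\widetilde H'(b)$ for all $x\leq b$. By Proposition~\ref{prop:barrier}, $v_b^\omega\leq v_b^{\ot}$ on $\reals$. This proves~(1).

\subsection{Necessity}

Assume~(1) and fix $p>q$. Set $\phi=p-q$ and $\theta=\Phi(p)$. Let $I$ be a Borel subset of $(0,-a]$, for some $a<0$. For $0<\varepsilon<\phi$, consider
\[
\omega(y)=\phi\ind_{(-\infty,0)}(y)-\varepsilon\ind_I(-y).
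\]
Then $\od$ is of the same form, with $I$ replaced by $(0,|I|]$. Let $H=\cH^{q+\omega}$. Differentiating~\eqref{eq:H} at $b>0$ and letting $b\downarrow0$, we obtain
\[
H'(0+)=\big(\theta-\phi W_p(0)\big)\me^{-\theta a}-\varepsilon\int_Ig_p(z)\me^{\theta z}H(-z)\diff z .
\]
Since $v_b^\omega(a)=1/H'(b)$, statement~(1) implies that this quantity does not increase when $\omega$ is replaced by $\od$. As $\varepsilon\downarrow0$, we have $\me^{\theta z}H(-z)\to\me^{-\theta a}$ uniformly on $[0,-a]$. Therefore
\[
\int_Ig_p(z)\diff z\leq\int_0^{|I|}g_p(z)\diff z .
\]
For $0<z_1<z_2$, the choice $I=(0,z_1]\cup(z_2,z_2+\delta]$ gives
\[
\int_{z_2}^{z_2+\delta}g_p(z)\diff z\leq\int_{z_1}^{z_1+\delta}g_p(z)\diff z .
\]
Dividing by $\delta$ and letting $\delta\downarrow0$ shows that $g_p(z_2)\leq g_p(z_1)$. This proves~(2).

\subsection{Log-convex tails}

If the tail of $\nu$ is log-convex, then $W_p'$ is log-convex on $(0,\infty)$ for every $p\geq0$, by \cite[Theorem~1.2]{LR}. For $p>q$, the slope of $\log W_p'$ cannot exceed $\Phi(p)$, since otherwise $W_p$ would grow faster than~\eqref{eq:resolvent} allows. Thus $\me^{-\Phi(p)z}W_p'(z)$ is non-increasing. As $\me^{-\Phi(p)z}W_p(z)$ is non-decreasing, condition~(2) holds. Finally, by Proposition~\ref{prop:barrier} and statement~(1),
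\[
v_\ast^\omega=\sup_{b>0}v_b^\omega\leq\sup_{b>0}v_b^{\od}\leq v_\ast^{\od} .
\]
This completes the proof. \qed

\section{Comparison with Parisian ruin}\label{sect:parisian}

Omega scale functions are rarely explicit; in \cite{MR} they are computed by Picard iteration. Our results give closed-form bounds that depend on the profile only through $\phi$ and
\[
\ell=\frac1\phi\int_{-\infty}^0(\phi-\omega(y))\diff y .
\]
For $p\geq0$, define the function associated with exponential Parisian ruin at rate $\phi$ (see \cite{LRZ,Renaud}):
\[
Z_p(x;\Phi(p+\phi))=\phi\int_0^\infty\me^{-\Phi(p+\phi)y}W_p(x+y)\diff y .
\]

\begin{corollary}
Let $\omega$ be a bankruptcy profile. If $\psi'(0+)>0$, then
\[
\p_x(\sigma_\omega=\infty)\leq\psi'(0+)\frac{\Phi(\phi)}{\phi}Z_0(x+\ell;\Phi(\phi)),\qquad x\in\reals .
\]
If Assumption~\ref{ass:smooth} and condition~(2) of Theorem~\ref{thm:dividends} hold, then
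\[
v_b^\omega(x)\leq\frac{Z_q(x+\ell;\Phi(q+\phi))}{Z_q'(b+\ell;\Phi(q+\phi))},\qquad b>0,\ x\leq b .
\]
Both bounds are attained by $\omega=\phi\ind_{(-\infty,-\ell)}$.
\end{corollary}

\begin{proof}
For $\phi\ind_{(-\infty,-\ell)}$, the first bound is an equality by the occupation time formula of \cite{LRZ}. The second is an equality by~\eqref{eq:base-p} with $p=q$ and Proposition~\ref{prop:barrier}.

Both left-hand sides are continuous under the $L^1$ approximations used above, and averaging over cells preserves $\ell$. We may therefore assume that $\omega=\phi(1-\chi_i)$ on the $i$th of finitely many cells, with $\chi_i\in[0,1]$. Regard each cell as a circle. For $u\in[0,1)$, let $\omega_u$ be the profile that vanishes on the arc of relative length $\chi_i$ starting at relative position $u$ in the $i$th cell, for each $i$, and equals $\phi$ elsewhere on $(-\infty,0)$.

Then $\omega=\int_0^1\omega_u\diff u$ and $\omega_u^\downarrow=\phi\ind_{(-\infty,-\ell)}$ for every $u$. Both left-hand sides are convex in $\omega$, being mixtures of exponentials of linear functionals. The result follows from Jensen's inequality and Theorems~\ref{thm:survival} and~\ref{thm:dividends}.
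\end{proof}

For example, consider the affine rates in the numerical study of \cite{MR}, which decrease from $\phi$ with slope $-k$ on $[a,0)$. The bounds apply to them with $\ell=ka^2/(2\phi)$.

\appendix

\section{Proof of Proposition~\ref{prop:barrier}}\label{app:verification}

We follow \cite{Loeffen,MR}, adding a mollification because $\omega$ is only measurable. Let $\Gamma$ be the generator of $X$, and write $H=\cH^{q+\omega}$ and $N=\omega H$. By~\eqref{eq:base-p}, $H=W_q\ast N$.

Fix a smooth probability density $\rho$ supported in $(0,1)$. For $\delta\in(0,1)$ and a function $h$, set $h_\delta(x)=\int h(x+\delta s)\rho(s)\diff s$. The function $V=H_\delta=W_q\ast N_\delta$ is smooth, positive and increasing. By~\eqref{eq:resolvent}, it is a multiple of $\me^{\Phi(q)x}$ minus the $q$-resolvent of $N_\delta$. Hence
\[
(\Gamma-q-\omega)V=\varepsilon_\delta,\qquad\text{where }\varepsilon_\delta:=N_\delta-\omega H_\delta .
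\]
The functions $\varepsilon_\delta$ vanish on $[0,\infty)$, are uniformly bounded, and tend to $0$ almost everywhere as $\delta\downarrow0$.

For any strategy, $\{t\colon U_t<0\}$ is a countable union of intervals on which $L$ is constant. The occupation measure of $X$ is almost surely absolutely continuous \cite[Chapter~V]{Bertoin96}. Consequently,
\begin{equation}\label{eq:error}
\e_x\left[\int_0^\infty\me^{-qt}|\varepsilon_\delta(U_t)|\diff t\right]\longrightarrow0,\qquad\delta\downarrow0 .
\end{equation}

Let $Y_t=\exp(-\int_0^t(q+\omega(U_s))\diff s)$. For the barrier strategy at $b>0$ and $x\leq b$, It\^o's formula applied to $Y_tV(U_t)$ gives
\[
V(x)=V'(b)v_b^\omega(x)-\e_x\left[\int_0^\infty Y_t\varepsilon_\delta(U_t)\diff t\right].
\]
Letting $\delta\downarrow0$ proves the first assertion for $x\leq b$. For $x>b$, we add the initial payment.

Now assume that the tail of $\nu$ is log-convex. Then $W_q'$ is convex \cite[Theorem~1.2]{LR}, and so is $H'=W_q'\ast N$ on $(0,\infty)$. Since $H'\geq\Phi(q)H$, the infimum $\mu$ of $H'$ on $(0,\infty)$ is positive and equals $H'(b^\ast+)$ for some $b^\ast\in[0,\infty)$.

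Fix $b>b^\ast$ and let $V_b(x)=V(x\wedge b)+V'(b)(x-b)_+$. Then $V_b'\geq\mu$ on $[0,\infty)$, and $V'$ is non-decreasing on $[b,\infty)$. Using the left second derivative at $b$, we have $(\Gamma-q-\omega)V_b=\varepsilon_\delta$ on $(-\infty,b]$.

For $x>b$, consider $h=V_b-\frac{V'(b)}{V'(x)}V$. This function is non-negative and non-decreasing on $(-\infty,x]$, with $h'(x)=0$ and $h''(x)\leq0$. As $X$ has no positive jumps, it follows that
\[
(\Gamma-q)V_b(x)=(\Gamma-q)h(x)\leq0 .
\]
Thus $(\Gamma-q-\omega)V_b\leq\varepsilon_\delta$ on $\reals$.

Since $V_b'$ is locally Lipschitz, It\^o's formula applies to $Y_tV_b(U_t)$ for any strategy $\pi$. Dividends are paid only at levels where $V_b'\geq\mu$, and $V_b\geq0$. After localisation, we obtain
\[
\mu\,v^\omega_\pi(x)\leq V_b(x)+\e_x\left[\int_0^\infty\me^{-qt}|\varepsilon_\delta(U_t)|\diff t\right].
\]
By~\eqref{eq:error}, letting $\delta\downarrow0$ gives $\mu\,v^\omega_\pi(x)\leq H'(b)v_b^\omega(x)$. Finally, $H'(b)\to\mu$ as $b\downarrow b^\ast$, so $v^\omega_\pi\leq\sup_{b>0}v_b^\omega$. The reverse inequality for $v^\omega_\ast$ holds because barrier strategies are admissible. \qed

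\end{document}
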